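\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{cite}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\U}{\mathcal U}
\newcommand{\Z}{\mathcal Z}
\newcommand{\kpath}[1]{\overset{#1}{\Longrightarrow}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\begin{document}
\title{Complexity of Modular Nonblockingness: Short Proofs and a Correction for One Shared Event}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Masopust stated that deciding nonblockingness of a parallel composition of nonblocking deterministic automata with exactly one shared event is NP-complete. We give a short proof that the problem is $\Pi_2^p$-complete, so that his statement holds if and only if $\textrm{NP}=\textrm{coNP}$. The same tools give a simpler proof of what his argument does establish, namely NP-completeness when the automata are first projected to the shared event. We also prove directly his classification for at most $g(m)$ automata of total size $m$, for every nondecreasing, polynomially bounded, and logspace computable $g\ge 2$.
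\end{abstract}

\section{Introduction}
A discrete event system is {\em nonblocking\/} if, whatever it has done so far, it can still reach a marked state. Parallel composition does not preserve this property, and checking it for a composition of deterministic finite automata (DFAs) is PSPACE-complete~\cite{RL05}. Masopust~\cite{M18} studied two restrictions of the problem. One bounds the number of automata. The other allows only one shared event, such as the clock tick of timed discrete event systems~\cite{BW94}. His Theorem~8, which we regard as the main theorem of~\cite{M18}, asserts that the second restriction is NP-complete.

We do not prove this assertion as it stands, because it is false unless $\textrm{NP}=\textrm{coNP}$ (Corollary~\ref{cor}). Instead, Theorem~\ref{main} shows that the same problem, under the same hypotheses, is $\Pi_2^p$-complete. The proof is shorter than the original one and contains its NP-hardness part as a special case. The error in~\cite{M18} lies in the upper bound, which tests the projections of the automata in place of the automata themselves (Example~\ref{gap}). For the projections, NP-completeness is correct, and Theorem~\ref{proj} gives a simpler proof. We know of no earlier correction. The first restriction is treated in Theorem~\ref{bounded}, which proves \cite[Theorem~6]{M18} for nondecreasing, polynomially bounded, logspace computable bounds, without using the hardness of DFA intersection.

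Several ingredients are borrowed. Coding assignments by residues modulo primes, and testing long unary paths by matrix squaring, go back to Stockmeyer and Meyer~\cite{SM73}. Both are used in~\cite{M18}, and a recent account of the coding is in~\cite{FHW21}. Reading truth as divisibility is a known variant, found in lower bounds for one-counter automata~\cite{JKMS04}. Nguyen and Pak~\cite{NP17} apply the prime coding to two blocks of quantifiers in a problem on arithmetic progressions. Distributing a Turing machine over several automata is the standard technique for intersection problems~\cite{K77,LR92,W14}, and the reset event used in Theorem~\ref{bounded} is folklore.

\section{Preliminaries}
A DFA is a tuple $\A=(Q,\Sigma,\delta,s,F)$ with a finite state set $Q$, a finite alphabet $\Sigma$ of {\em events}, a partial transition function $\delta\colon Q\times\Sigma\to Q$, an initial state $s$, and a set $F\subseteq Q$ of {\em marked\/} states. It {\em generates\/} the set $L(\A)$ of labels of paths starting in $s$, and it {\em marks\/} the set $L_m(\A)$ of labels of paths from $s$ to $F$. It is {\em nonblocking\/} if every string of $L(\A)$ is a prefix of a string of $L_m(\A)$. By determinism, this means that $F$ is reachable from every state that is reachable from $s$.

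The {\em parallel composition\/} $\A=\|_{i=1}^n\A_i$ of DFAs $\A_i=(Q_i,\Sigma_i,\delta_i,s_i,F_i)$ is the DFA over $\bigcup_i\Sigma_i$ with
\[
  Q=\prod_i Q_i,\qquad s=(s_1,\ldots,s_n),\qquad F=\prod_i F_i .
\]
An event is defined in a state of $\A$ if it is defined in all components whose alphabets contain it. These components execute it, and the others do not move. We keep this notation throughout and put $N=|Q|$. The number of binary digits of $N$ is polynomial in the size of the input $\A_1,\ldots,\A_n$.

A problem is in $\Pi_2^p$ if its positive instances $w$ are described by a condition $\forall y\,\exists y'\,R(w,y,y')$, where $y,y'$ are strings of polynomial length and $R$ is decidable in polynomial time. This class contains NP and coNP, and it equals NP if $\textrm{NP}=\textrm{coNP}$~\cite{S76}. Reductions are many-one. They run in polynomial time for NP and $\Pi_2^p$, and in logarithmic space for space classes.

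Besides the Chinese remainder theorem, we use three textbook facts.
\begin{itemize}
\item[(F1)] Deciding the truth of
\[
  \Phi=\forall x_1\ldots\forall x_r\,\exists x_{r+1}\ldots\exists x_v\ \varphi ,
\]
where $\varphi$ is a conjunction of clauses of one to three literals, is $\Pi_2^p$-complete~\cite{S76,Wr76}. For $r=0$, it is the NP-complete problem 3SAT.
\item[(F2)] The $j$th prime $p_j$ is $O(j\log j)$~\cite{HW}. Hence trial division finds $p_1,\ldots,p_v$ in time polynomial in $v$.
\item[(F3)] Non-reachability in a directed graph with $N$ nodes can be verified nondeterministically in space $O(\log N)$, plus the space needed to test adjacency~\cite{I88,Sz88}.
\end{itemize}
Fact (F3) is needed only for Theorem~\ref{bounded}.

\section{Complexity of Nonblockingness}
The two subsections are independent of each other. The main result is in the second.

\subsection{Modular Nonblockingness Problem}
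Call a function $g\colon\mathbb N\to\{2,3,\ldots\}$ {\em admissible\/} if it is nondecreasing, bounded by a polynomial, and computable in logarithmic space from its argument written in unary. This covers the constant, polylogarithmic, and linear bounds discussed in~\cite{M18}. No condition on $g$ is spelled out there, but some condition is necessary. For $g(m)=2^{m+1}$, the problem below is still in PSPACE, and hardness would contradict the space hierarchy theorem.

\begin{thm}[Bounded number of DFAs]\label{bounded}
Let $g$ be admissible. For nonblocking DFAs $\A_1,\ldots,\A_n$ whose encoding has total length $m$, where $2\le n\le g(m)$, deciding whether $\|_{i=1}^n\A_i$ is nonblocking is NSPACE$(g(m)\log m)$-complete.
\end{thm}
\begin{IEEEproof}
For membership, go through all $q\in Q$. For each of them, either guess a path from $q$ to $F$ step by step, or verify by (F3) that $q$ is not reachable from $s$. Since $N\le m^n$, space $O(n\log m)$ suffices.

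For hardness, let $M$ be a nondeterministic Turing machine for a language in the class, and let $w$ be an input of length $\ell$. Put $n=g(\ell)$. We may assume that $M$ has an accepting state, a read-only input tape, and one binary work tape. The work tape is initially zero and consists of $n$ blocks of $b=c\lceil\log(\ell+2)\rceil$ cells, for a constant $c$. A {\em control\/} consists of a state of $M$ and the positions of both heads. A {\em step\/} is a tuple $(\kappa,\beta,\beta',\kappa')$ such that $M$ on $w$, in control $\kappa$ and scanning the work bit $\beta$, may write $\beta'$ and pass to control $\kappa'$.

The states of $\A_i$ are the pairs $(\kappa,u)$ of a control $\kappa$ and a content $u\in\{0,1\}^b$ of block $i$. The initial state is the initial control with $0^b$, and a state is marked if its control is accepting. All $\A_i$ have the same alphabet, which consists of the steps and of the events $\rho,e_1,\ldots,e_n$.
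\begin{itemize}
\item A step $(\kappa,\beta,\beta',\kappa')$ requires control $\kappa$ and changes it to $\kappa'$. If the work head of $\kappa$ is in block $i$, the step also requires the scanned bit of $u$ to be $\beta$ and changes it to $\beta'$. Otherwise $u$ is unchanged.
\item The reset $\rho$ leads from every state to the initial state.
\item Event $e_i$ leads from every state of $\A_i$ to a fixed marked state, and labels no transition of the other DFAs.
\end{itemize}
Event $e_i$ makes $\A_i$ nonblocking, but it never occurs in $\A$, because $n\ge2$. By induction on the length of a path, the components always agree on the control, and the reachable states of $\A$ are exactly the reachable configurations of $M$ on $w$. Owing to the reset, $\A$ is nonblocking iff some marked state is reachable, that is, iff $M$ accepts $w$.

States and events have names of $O(\log\ell)$ bits, so the DFAs can be printed in logarithmic space. There are at least $\ell$ controls, hence $m\ge\ell$ and $n=g(\ell)\le g(m)$.
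\end{IEEEproof}

\subsection{One-Shared-Event Modular Nonblockingness}
From now on, $\bigcup_{i\ne j}(\Sigma_i\cap\Sigma_j)=\{a\}$. Every other event belongs to a single alphabet and is called {\em local}. We may assume that $a$ belongs to every $\Sigma_i$. If it does not, we add an $a$-loop to each state of $\A_i$, which does not change the composition.

A {\em $k$-path\/} is a path with exactly $k$ transitions under $a$. We write $q\kpath{k}q'$ if there is a $k$-path from $q$ to $q'$.

\begin{lemma}\label{paths}
For states $q,q'$ of $\A$, we have $q\kpath{k}q'$ iff $q_i\kpath{k}q_i'$ in $\A_i$ for all $i$. Given $k$ in binary, the relation $\kpath{k}$ of each $\A_i$ is computable in polynomial time.
\end{lemma}
\begin{IEEEproof}
A $k$-path of $\A$ induces a $k$-path in every component. Conversely, given a $k$-path in every component, let the components execute, one after another, the local events that precede their first $a$. Then execute $a$ jointly, and continue in the same way, ending with the local events that follow the last $a$.

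Let $E_i$ be the Boolean matrix of reachability in $\A_i$ by zero or more local events, and let $T_i$ be the Boolean matrix of its $a$-transitions. The matrix of $\kpath{k}$ is the Boolean product $E_i(T_iE_i)^k$, which we compute by repeated squaring.
\end{IEEEproof}

\begin{thm}[One shared event]\label{main}
For $n\ge2$ nonblocking DFAs $\A_1,\ldots,\A_n$ with exactly one shared event, deciding whether $\|_{i=1}^n\A_i$ is nonblocking is $\Pi_2^p$-complete. The problem is NP-hard even if there are no local events.
\end{thm}
\begin{IEEEproof}
A shortest path between two states of $\A$ has fewer than $N$ transitions. Therefore $\A$ is nonblocking iff
\begin{multline*}
  \forall q\in Q\ \ \forall k<N\ \ \exists q'\in F\ \ \exists \ell<N\colon\\
  \text{if } s\kpath{k}q, \text{ then } q\kpath{\ell}q' .
\end{multline*}
With $k$ and $\ell$ in binary, Lemma~\ref{paths} shows that this is a $\Pi_2^p$ condition.

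For hardness, take $\Phi$ as in (F1), repeating a clause if there is only one. For an integer $z\ge0$, let $\alpha_z$ be the assignment in which
\[
  x_j \text{ is true iff } p_j \text{ divides } z .
\]
By the Chinese remainder theorem, every assignment equals $\alpha_z$ for infinitely many $z$.

For a clause $C$, let $d$ be the product of the at most three primes belonging to its variables. Whether $\alpha_z$ satisfies $C$ depends only on $z\bmod d$. Let $\Z(C)$ be the cycle $0\to1\to\cdots\to d-1\to0$ of $a$-transitions, with initial state $0$, in which state $z$ is marked iff $\alpha_z$ satisfies $C$. It generates $a^*$ and marks $\{a^z\mid\alpha_z\text{ satisfies }C\}$. Our system consists of the following DFAs:
\begin{itemize}
\item the cycle $\Z(C)$, for every clause $C$ of $\varphi$;
\item a DFA $\U_j$ over $\{a,t_j,f_j\}$, for every $j\le r$, with a new non-marked initial state from which the local event $t_j$ enters a copy of $\Z(x_j)$ and the local event $f_j$ enters a copy of $\Z(\neg x_j)$, both at state $0$.
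\end{itemize}
Every cycle contains a marked state, so these DFAs are nonblocking. They share only $a$, and by (F2) they can be built in polynomial time.

Call a string $u$ a {\em choice\/} if it consists of exactly one of $t_j,f_j$ for each $j\le r$, in any order. We read $u$ as an assignment to $x_1,\ldots,x_r$, where $t_j$ means true and $f_j$ means false. In the composition, $a$ is disabled until a choice is complete. Afterwards $a$ is always enabled and no other event is. Hence $L(\A)$ consists of the prefixes of the strings $ua^z$, where $u$ is a choice and $z\ge 0$, and
\begin{multline*}
  L_m(\A)=\{ua^z\mid u\text{ is a choice, and}\\
  \alpha_z\text{ extends }u\text{ and satisfies }\varphi\}.
\end{multline*}
Thus $\A$ is nonblocking iff, for every choice $u$, the string $ua^z$ is marked for infinitely many $z$. Since every assignment occurs infinitely often, this holds iff every choice extends to an assignment satisfying $\varphi$, that is, iff $\Phi$ is true.

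For $r=0$, the only choice is the empty string $\eps$, there are no local events, and the reduction is from 3SAT.
\end{IEEEproof}

\begin{remark}
Compared with the proof of \cite[Theorem~8]{M18}, the upper bound needs neither the subset construction nor an analysis of the resulting unary automaton. In the lower bound, every integer codes an assignment. This removes the family of automata that reject invalid codes, and with it the complementation step.
\end{remark}

\begin{cor}\label{cor}
The problem of Theorem~\ref{main} is NP-complete if and only if $\textrm{NP}=\textrm{coNP}$.
\end{cor}
\begin{IEEEproof}
If the problem is in NP, then $\textrm{coNP}\subseteq\Pi_2^p\subseteq\textrm{NP}$, and so $\textrm{NP}=\textrm{coNP}$. If $\textrm{NP}=\textrm{coNP}$, then $\Pi_2^p=\textrm{NP}$, and Theorem~\ref{main} gives NP-completeness.
\end{IEEEproof}

We now locate the step of~\cite{M18} that fails. Let $P$ be the projection that erases all local events. The {\em observer\/} $P(\A_i)$ is a DFA over $\{a\}$ that generates $P(L(\A_i))$ and marks $P(L_m(\A_i))$. The algorithm of~\cite{M18} decides whether
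\[
  \B=\|_{i=1}^n P(\A_i)
\]
is nonblocking. By Lemma~\ref{paths},
\begin{equation}\label{eq}
  L(\B)=P(L(\A))\quad\text{and}\quad L_m(\B)=P(L_m(\A)).
\end{equation}
Hence $\B$ is nonblocking whenever $\A$ is. The converse is false.

\begin{example}\label{gap}
Let $\A_1$ over $\{a,b\}$ and $\A_2$ over $\{a\}$ be nonblocking DFAs with $L_m(\A_1)=\{a,b\}$ and $L_m(\A_2)=\{a\}$. Then $\A$ generates $\{\eps,a,b\}$ and marks only $a$, so it blocks after $b$. However, $\B$ generates $\{\eps,a\}$ and marks $a$, so it is nonblocking.
\end{example}

For $\B$, the classification of~\cite{M18} is correct, and a single integer serves as a certificate.

\begin{thm}[Composition of observers]\label{proj}
For $n\ge2$ nonblocking DFAs $\A_1,\ldots,\A_n$ with exactly one shared event, deciding whether $\|_{i=1}^nP(\A_i)$ is nonblocking is NP-complete.
\end{thm}
\begin{IEEEproof}
Let $K=\{k\mid a^k\in L_m(\B)\}$. Since $L(\B)$ is a nonempty prefix-closed subset of $a^*$, the DFA $\B$ is nonblocking iff $K$ is infinite or $a^{k+1}\notin L(\B)$ for some $k\in K$.

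Suppose that $k\in K$ and $k\ge N$. By~\eqref{eq}, $\A$ has a $k$-path from $s$ to $F$. Among $s$ and the states entered by the first $N$ $a$-transitions of this path, two coincide. The cycle between them has $d$ $a$-transitions, where $1\le d\le N$. Deleting or repeating it gives $k-d,k,k+d,\ldots\in K$. So $K$ is infinite iff it has an element $k\ge N$, and the least such element is then below $2N$.

Consequently, $\B$ is nonblocking iff there is $k<2N$ with
\[
  k\in K\quad\text{and}\quad\bigl(k\ge N\ \text{ or }\ a^{k+1}\notin L(\B)\bigr).
\]
We guess $k$ in binary. Now $k\in K$ iff every $\A_i$ has a $k$-path from $s_i$ to $F_i$, and $a^{k+1}\in L(\B)$ iff every $\A_i$ has a $(k+1)$-path from $s_i$. Lemma~\ref{paths} decides both in polynomial time.

Without local events, $\A$ and $\B$ have the same languages, so NP-hardness follows from Theorem~\ref{main}.
\end{IEEEproof}

\begin{remark}
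The statement of \cite[Theorem~8]{M18} is valid for inputs promised to have the {\em observer property}. This means that, for every $i$, whenever $w\in L(\A_i)$ and $P(w)a^\ell\in P(L_m(\A_i))$, there is a string $u$ with $wu\in L_m(\A_i)$ and $P(u)=a^\ell$. It is the usual condition for testing nonblockingness on projections~\cite{PCL09}, and it holds trivially without local events.

Indeed, assume the property, let $\B$ be nonblocking, and let $s\kpath{k}q$ in $\A$. Pick $\ell\ge0$ with $a^{k+\ell}\in L_m(\B)$. The property gives an $\ell$-path from $q_i$ to $F_i$ for every $i$, and Lemma~\ref{paths} gives a path from $q$ to $F$. Thus $\A$ is nonblocking iff $\B$ is, and the proof of Theorem~\ref{proj} applies.
\end{remark}

\section{Conclusion}
With one shared event, the components interact only through the number of its occurrences, which puts reachability in NP. Nonblockingness adds a universal quantifier over the reachable states, and local events let this quantifier range over all assignments to a set of variables. Projection to the shared event forgets these local decisions. This accounts for the difference between Theorems~\ref{main} and~\ref{proj}.

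\end{document}
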